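# White Data, Collapsed Codes: VQ-VAEs Lose Dimensions Without Sequential Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensional collapse in VQ-VAEs has been explained as a race: high-variance directions of the data are learned first, and the quantizer then shuts out the rest. We ask whether whitening the data, which removes the race, also removes the collapse. It does not. We analyze a linear VQ-VAE on isotropic Gaussian data with balanced initialization, keeping the nearest-neighbor quantizer and an optimal codebook of size $K$. For every $K$, a generic initialization of sufficiently small scale $\varepsilon$ collapses the codebook onto a line. For large $K$, dimensions are lost one at a time, and we find the survival threshold of each, with its exact constant. In a wide model with Gaussian initialization, asymptotically $2\log K/\log\log(1/\varepsilon)$ dimensions survive. We also prove that the rate-distortion model of Zhao et al. (2026) is the high-dimensional limit of these dynamics. Finally, we show that water-filling can predict full dimension at every autoencoder checkpoint while training ends at dimension one, and we determine how much warm-up is needed.

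## 1 Introduction

Trained VQ-VAEs use very few of their latent dimensions (Zhang et al., 2025). Zhao et al. (2026) explain this with the *RD-AE flow*, a linear model in which the quantizer is replaced by a rate-distortion channel. Their account has two ingredients. An autoencoder learns the principal directions of its data in order of variance, and the channel discards directions that fall below a rising water level. Their remedy, *AE warm-up*, postpones quantization until the slower directions have been learned.

This suggests a cheaper remedy. If the data are white, all directions are learned at the same speed. **Does a VQ-VAE trained on white data still collapse, and if so, to what dimension?**

We show that the quantizer produces collapse by itself. A direction with slightly more latent variance is quantized more faithfully, so it grows faster. The unevenness of the initial weights is amplified until the leading directions saturate. With $k$ directions in use, eliminating one takes time of order $K^{2/k}$, while saturation takes time of order $\log(1/\varepsilon)$. Equating the two gives

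$$
k\;\approx\;\frac{2\log K}{\log\log(1/\varepsilon)} .
$$

We prove this law for the actual $K$-point quantizer.

**Contributions.**

- (exact dynamics) On white Gaussian data, straight-through training with an optimal codebook reduces exactly to coupled logistic equations, one for each mode (Lemma 1).
- (collapse) For every codebook size, a small generic initialization leaves one dimension (Theorem 1).
- (sharp law) We determine the surviving dimension at fixed width (Theorem 2) and at large width (Theorem 3). The latter uses a derivation of RD-AE from the nearest-neighbor dynamics (Proposition 1).
- (warm-up) We locate the warm-up length at which each dimension is saved, and show that the normalized latent spectrum does not reveal it (Section 4).

**Prior work.** The closest result is Theorem 1 of Zhao et al. (2026). It bounds the surviving dimension from above in the relaxed model, for data with distinct variances. It gives no lower bound on the dimension and does not establish collapse from a cold start. Zhang et al. (2025) describe informally a feedback between the quantizer's preference for high-variance directions and the commitment loss. Our theorems quantify such a feedback and show that it needs no anisotropy in the data. Lu et al. (2026) study codewords that die because they lag behind the encoder. Here there is no lag, and all $K$ codewords stay in use.

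We draw on several ideas from static quantization. Optimal Gaussian codebooks span principal subspaces (Tarpey et al., 1995), and their error is closely tied to water-filling (Luschgy and Pagès, 2004). Optimal lattice quantizers have white error (Zamir and Feder, 1996). Liberty et al. (2026) use the concavity of the Gaussian $k$-means cost in the spectrum, and observe that $k$-means ignores weak coordinates. Testing optimality by relocating one codeword is a standard device; see Gruber (2004). None of these works treats a trained encoder and decoder.

## 2 Background

**Optimal quantization.** Let $x\sim\mathcal N(0,I_d)$, $z=W_1x$, $G=W_1^\top W_1$ and $K\ge2$. For a partition $\pi$ of $\mathbb R^d$ into at most $K$ cells, put $\bar x=\mathbb E[x\mid\pi]$ and $B_\pi=\mathbb E[\bar x\bar x^\top]$. Then $0\preceq B_\pi\preceq I$, and the least error of a $K$-point quantizer of $z$ is

$$
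e_K(G)=\min_\pi\ \operatorname{tr}\big(G(I-B_\pi)\big). \tag{1}
$$

So $e_K$ is concave and invariant under orthogonal conjugation. We use three standard facts for $G\succ0$ (Graf and Luschgy, 2000, §4 and Theorem 6.2).

1. Optimal partitions exist. Up to null sets, each is the nearest-neighbor partition, in the metric $G$, of its $K$ distinct centroids. The quantized latent is $z_q=W_1\bar x$.
2. If $G_n\to G$, any optimal codebooks for $G_n$ have a subsequence converging to an optimal codebook for $G$. The matrices $B_\pi$ then converge too.
3. (Zador's theorem.) There are constants $Z_d\in(0,\infty)$ with $K^{2/d}e_K(G)\to d\,Z_d(\det G)^{1/d}$ as $K\to\infty$.

**Reverse water-filling.** Logarithms are natural. The water level $D^\star$ of a spectrum $\lambda_1,\dots,\lambda_d$ is defined by

$$
\sum_j\tfrac12\log_+(\lambda_j/D^\star)=\log K .
$$

It is nondecreasing in each $\lambda_j$. If $\lambda_1$ is the largest eigenvalue, then $\lambda_1K^{-2}\le D^\star\le\lambda_1K^{-2/d}$. The RD-AE channel transmits mode $j$ with gain $(1-D^\star/\lambda_j)_+$.

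## 3 Theory of collapse on white data

Section 3.1 derives the per-mode flow. Section 3.2 treats fixed width and Section 3.3 treats large width. Complete proofs are in Appendix A.

### 3.1 Setup

**Training flow.** The encoder $W_1$ and decoder $W_2$ are $d\times d$ matrices. The loss is $\mathbb E\|x-W_2z_q\|^2+\mathbb E\|z-\operatorname{sg}(z_q)\|^2$, where $\operatorname{sg}$ stops gradients, and the encoder uses the straight-through estimator (van den Oord et al., 2017). As in the theorem of Zhao et al., the commitment weight is $\beta=1$ and the quantizer is optimal at every instant. Since $\mathbb E[\bar xx^\top]=B_\pi$, the flow is

$$
\dot W_1=2W_2^\top(I-W_2W_1B)-2W_1(I-B),\qquad \dot W_2=2(I-W_2W_1)BW_1^\top, \tag{2}
$$

where $B=B_\pi$ for an optimal $\pi$.

Optimal partitions need not be unique, so we let $B(t)$ be any convex combination of optimal matrices $B_\pi$. By fact 2 this is an upper semicontinuous differential inclusion with compact convex values, so it has absolutely continuous solutions (Filippov, 1988, §7). **All results hold for every solution.**

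We write $k(t)$ for the dimension spanned by an optimal codebook at time $t$. Statements about $k(t)$ hold for every such codebook. The reconstruction lies in a subspace of dimension at most $k(t)$, so $\mathcal L_{\rm rec}\ge d-k(t)$.

**Initialization.** We start from balanced weights $W_1=W_2^\top=\varepsilon A$. The matrix $A$ has squared singular values $a_1>\dots>a_d>0$, and $\varepsilon^2a_1<1$. We allow a warm-up of length $T_{\rm wu}\ge0$, during which $B=I$, and measure time from its end. Put

$$
T=\tfrac12\log(1/\varepsilon)-T_{\rm wu}.
$$

Up to a constant, $T$ is the time the plain autoencoder still needs to reach weights of order one.

**Lemma 1.** *Along (2), $W_2=W_1^\top$, the eigenvectors of $G$ are constant, and its eigenvalues satisfy $1>\lambda_1>\dots>\lambda_d>0$. In this eigenbasis every optimal $B_\pi$, and hence $B$, has the form $\operatorname{diag}(c_1,\dots,c_d)$ with $c_1\ge\dots\ge c_d$. With $y_j=\lambda_j/(1-\lambda_j)$,*

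$$
\dot\lambda_j=4c_j\lambda_j(1-\lambda_j),\qquad \frac{d}{dt}\log y_j=4c_j,\qquad y_j(0)=\frac{a_je^{-4T}}{1-\varepsilon^2a_j}. \tag{3}
$$

Thus a real codebook preserves the per-mode structure of Saxe et al. (2014). Only the gains $c_j$ differ from those of RD-AE.

**Collapse mechanism.** The following picture guides the proofs. At small weights, (2) is approximately $\dot W_1=2W_1-\nabla e_K(W_1^\top W_1)$. The first term only rescales. The second makes the normalized matrix $G/\operatorname{tr}G$ descend the concave function $e_K$. Concavity favors extreme points, and the extreme points of the positive semidefinite matrices of trace one have rank one.

### 3.2 The surviving dimension at fixed width

**Theorem 1.** *Fix $d\ge2$, $K\ge2$ and $A$. There is a time $\bar t$ such that, for all sufficiently large $T$, $k(t)=1$ for every $t\ge\bar t$. Moreover $\lambda_1(t)\to1$ and $\sup_t\lambda_2(t)=O(e^{-4T})$.*

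The loss therefore stays at least $d-1$, although the same architecture can achieve $O(K^{-2/d})$. This holds however close $a_1/a_d$ is to one.

**Proof sketch.** If $\lambda_1>\lambda_2$ and $c_1=c_2$, one partition would be optimal for a whole circle of metrics. Its facets cannot be bisectors for all of them. So $c_1-c_2$ is bounded below, and $y_1/y_2$ grows exponentially until the codebook drops the second mode. See Appendix A.3.

For large $K$ the instability is slow, and saturation can interrupt it. With $a_{d+1}=0$, define

$$
\tau_m=\frac1{4Z_m}\int_{a_{m+1}}^{a_m}\ \prod_{i=1}^m(a_i-\xi)^{-1/m}\,d\xi\qquad(1\le m\le d),
$$

and set $\tau_{d+1}=0$. Then $\tau_1=\infty$, while $\tau_2,\dots,\tau_d$ are finite and positive.

**Theorem 2.** *Fix $d$, $A$, $k\in\{1,\dots,d\}$ and $\gamma\in(0,1)$. Let $K,T\to\infty$ with*

$$
(1+\gamma)\,\tau_{k+1}K^{2/(k+1)}\ \le\ T\ \le\ (1-\gamma)\,\tau_kK^{2/k}. \tag{4}
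$$

*Each mode $m>k$ leaves the codebook permanently at time $(\tau_m+o(1))K^{2/m}$, and $\sup_t\lambda_m(t)\to0$. Once $K$ and $T$ are large enough, $\lambda_1(t),\dots,\lambda_k(t)$ tend to one and $k(t)=k$ for all large $t$.*

For example, take a cold start with $K=\lceil(\log(1/\varepsilon))^\kappa\rceil$, where $\kappa>0$ and $2\kappa$ is not an integer. For small $\varepsilon$, exactly $\min\{d,\max\{1,\lfloor2\kappa\rfloor\}\}$ dimensions survive.

**Proof sketch.** Concavity lets us differentiate Zador's formula, which shows that the $m$ modes in use have asymptotically equal distortion. Up to a common factor, their variances are then $a_j-\xi(t)$ for a single increasing function $\xi$. Mode $m$ is lost when $\xi$ reaches $a_m$. Zador's formula fails near that moment, so a separate estimate is needed there. See Appendix A.4.

### 3.3 The surviving dimension at large width

Represent a spectrum by the profile $\alpha\mapsto\lambda_{\lceil\alpha d\rceil}$ on $(0,1]$.

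**Proposition 1.** *Let $d\to\infty$ with $(\log K)/d\to\rho\in(0,\infty)$. Suppose the initial profiles converge in $L^1$ to a continuous profile that is not identically zero. Then, uniformly on bounded time intervals, the profiles of (3) converge in $L^1$ to the solution of the RD-AE flow*

$$
\partial_t\lambda=4(\lambda-D)_+(1-\lambda),\qquad \int_0^1\log_+\frac{\lambda(\alpha,t)}{D(t)}\,d\alpha=2\rho, \tag{5}
$$

*and $D^\star(t)\to D(t)$.*

The next theorem concerns the real codebook and holds on an unbounded time interval.

**Theorem 3.** *For every $\gamma>0$ there is $\varepsilon_0>0$ with the following property. Fix $\varepsilon<\varepsilon_0$ and $\rho\in(0,1]$. Let $T_{\rm wu}=0$, let $A$ have independent $\mathcal N(0,1/(4d))$ entries, and let $d\to\infty$ with $(\log K)/d\to\rho$. There is a time $t_*$, independent of $d$, such that with probability tending to one,*

$$
(1-\gamma)\frac{2\log K}{\log\log(1/\varepsilon)}\ \le\ k(t)\ \le\ (1+\gamma)\frac{2\log K}{\log\log(1/\varepsilon)}\qquad\text{for all }t\ge t_* .
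$$

Since $\varepsilon_0$ does not depend on $\rho$, widening the model by any fixed factor leaves these bounds unchanged. The collapse is costly. An optimal model explains variance $(1-e^{-2\rho}+o(1))d$, and the trained model explains an $O(1/\log\log(1/\varepsilon))$ fraction of that.

**Proof sketch.** In the variable $y$, all active modes of (5) obey one affine equation, so the shape of the active spectrum is known exactly. Reaching $\ell/2$ nats per active mode takes an increase of $e^{(1+o(1))\ell}$ in the logarithm of the scale. An increase of about $2\log(1/\varepsilon)$ is available. Two estimates for finite codebooks extend the resulting count to all later times. See Appendix A.6.

## 4 Consequences for Autoencoder Warm-up

**Water-filling can miss the collapse entirely.** Zhao et al. estimate the final dimension by counting the latent eigenvalues of an autoencoder checkpoint that exceed $D^\star$. On white data the plain flow has $\frac{d}{dt}\log(\lambda_j/\lambda_d)=4(\lambda_d-\lambda_j)\le0$. So if $K^2>\prod_j(a_j/a_d)$, the count equals $d$ at *every* checkpoint. By Theorem 1, switching at any checkpoint with large $T$ gives dimension one. The count is still an upper bound, but it is too large by a factor of $d$.

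**An early plateau is misleading.** By (3), the normalized latent spectrum changes by only $O(e^{-4T})$ during warm-up. It looks settled throughout the period in which switching causes total collapse.

**Choosing $T_{\rm wu}$.** In the regime of Theorem 2, the final dimension passes from $k-1$ to $k$ at

$$
T_{\rm wu}=\tfrac12\log(1/\varepsilon)-(1+o(1))\,\tau_kK^{2/k}.
$$

The remaining time can be read from a checkpoint, since $T=\frac14\log(1/\lambda_1)+O(1)$. A stopping rule should therefore monitor the scale of the latent spectrum as well as its shape.

## 5 Discussion and Limitations

Sequential learning is not necessary for dimensional collapse, and neither is a poorly fitted codebook. With an optimal codebook and isotropic data, a generic small initialization is enough. The dependence on its scale is only doubly logarithmic, so in the wide model the surviving dimension is governed mainly by the number of bits per token.

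**Scope and future work.** We assume linear maps, Gaussian data, population gradients, balanced weights, $\beta=1$ and instantaneous codebook optimization. Exactly orthogonal initialization is excluded. The theorems are asymptotic, and we report no experiments. Formula (1) holds for any centered white distribution, so the mechanism may extend further. Our per-mode reduction and our proof of permanence do use Gaussianity.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Rotating a partition by an orthogonal matrix $O$ replaces $B_\pi$ by $OB_\pi O^\top$. If $\pi$ is optimal, then $O=I$ maximizes $\operatorname{tr}(GOB_\pi O^\top)$. The first-order condition is $GB_\pi=B_\pi G$. Swapping two common eigenvectors shows that $\lambda_i>\lambda_j$ implies $c_i\ge c_j$.

When $W_2=W_1^\top$, (2) gives $\dot W_1=2W_1(I-G)B$ and $\dot W_2^\top=2W_1B(I-G)$. These agree because $B$ commutes with $G$. The right sides of (2) are polynomial and $B$ is bounded, so locally

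$$
\|\dot W_2^\top-\dot W_1\|\le C\|W_2^\top-W_1\|.
$$

By Gronwall's inequality, balance is preserved.

Hence $\dot G=4G(I-G)B$, which commutes with $G$. While the eigenvalues are simple, the eigenprojections therefore have zero derivative, and the differential equations in (3) hold. For $i<j$ the ratio $y_i/y_j$ is nondecreasing, so eigenvalues never collide. Each $\log y_j$ has derivative in $[0,4]$, so the solution is global with $\lambda_j\in(0,1)$. During warm-up $c_j=1$, which gives the value of $y_j(0)$. ∎

### A.2 Estimates for optimal codebooks

Rotate the latent so that $z\sim\mathcal N(0,\operatorname{diag}\lambda)$, with density $\varphi$. Put $s_j=1-c_j$, so that mode $j$ has distortion $\lambda_js_j$. Put $s_j^\star=\min\{1,D^\star/\lambda_j\}$, so that $\prod_js_j^\star=K^{-2}$. The estimates below define convex sets of gains, so they also apply to the mixtures in (2).

**Lemma 2.** *If $\lambda_j<D^\star/38$, every optimal codebook has $c_j=0$.*

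*Proof.* Let the codewords be $q_\mu$, with cells $V_\mu$ of mass $p_\mu$. Let $w_{\mu\nu}$ be the integral of $\varphi$ over the common facet of $V_\mu$ and $V_\nu$, divided by $\|q_\mu-q_\nu\|$. The centroid condition, the identity $z_j\varphi=-\lambda_j\partial_j\varphi$ and the divergence theorem give

$$
p_\mu q_{\mu,j}=\lambda_j\sum_{\nu\ne\mu}w_{\mu\nu}(q_{\mu,j}-q_{\nu,j}).
$$

Suppose $c_j>0$, and choose $\mu$ to maximize $|q_{\mu,j}|$. Then $p_\mu\le2\lambda_jw$, where $w=\sum_\nu w_{\mu\nu}$.

*Deleting a codeword.* The function

$$
\psi(z)=\tfrac12\min_{\nu\ne\mu}\big(\|z-q_\nu\|^2-\|z-q_\mu\|^2\big)
$$

is concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F(r)=\mathbb P(\psi\ge r)$ is log-concave. The set $\{\psi\ge r\}$ is obtained from $V_\mu$ by moving each bounding hyperplane inward by $r/\|q_\mu-q_\nu\|$. Thus $F(0)=p_\mu$ and $F'(0+)=-w$, which gives $F(r)\le p_\mu e^{-rw/p_\mu}$. Deleting $q_\mu$ raises the error by

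$$
2\int_0^\infty F(r)\,dr\le 2p_\mu^2/w\le4\lambda_jp_\mu .
$$

*Inserting a codeword.* Let $V$ be a cell of largest mass $p$, with codeword $q$. Let $\omega=\max_i\mathbb E[\,|z_i-q_i|\mid V]$, attained at coordinate $i$. Consider adding $q+\omega e_i$ or $q-\omega e_i$, where $e_i$ is the coordinate vector. The two reductions in error sum to at least

$$
p\,\mathbb E\big[(2\omega|z_i-q_i|-\omega^2)_+\mid V\big]\ge p\omega^2 .
$$

So one insertion saves at least $p\omega^2/2$, and it saves at least as much after $q_\mu$ is deleted. Optimality and $p\ge p_\mu$ force $\omega^2\le8\lambda_j$.

*Comparing with the water level.* Each coordinate of $z$ given $V$ has differential entropy at most $\log(2e\omega)$, the value for a Laplace law. Relative entropy is nonnegative, and it is superadditive over coordinates when the reference is a product measure. Hence

$$
\log K\ge\log\frac1p=\mathrm{KL}(P_{z\mid V}\,\|\,P_z)\ge\sum_i\tfrac12\log_+\frac{2\pi\lambda_i}{(2e\omega)^2}.
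$$

Therefore $D^\star\le2e^2\omega^2/\pi\le(16e^2/\pi)\lambda_j<38\lambda_j$. ∎

Call mode $j$ *frozen* when $\lambda_j<D^\star/38$. While this holds, $\lambda_j$ is constant and $D^\star$ is nondecreasing, so **a frozen mode stays frozen**. Also, an optimal codebook that lies in the first $m$ coordinates is optimal for their marginal.

**Lemma 3.** *Every optimal codebook satisfies the following.*

*(a) $\prod_js_j\ge K^{-2}$.*

*(b) $C^{-1}\le s_j/s_j^\star\le C$, where $C$ depends only on $d$.*

*(c) Fix $m$ and $\kappa>0$. If $c_j=0$ for $j>m$ and $\lambda_m\ge\kappa\lambda_1$, then, uniformly as $K\to\infty$,*

$$
\lambda_js_j=(Z_m+o(1))\,K^{-2/m}(\lambda_1\cdots\lambda_m)^{1/m}\qquad(j\le m).
$$

*Proof.* (a) The Gaussian maximum-entropy bound gives $\log K\ge I(z;z_q)\ge\sum_j\frac12\log(1/s_j)$.

(b) Quantize coordinate $j$ separately with $\lfloor(s_j^\star)^{-1/2}\rfloor$ levels. This uses at most $K$ codewords. An optimal $n$-level quantizer of $\mathcal N(0,1)$ has error $O(n^{-2})$, so $e_K\le C_1D^\star$ for some $C_1=C_1(d)\ge1$. Together with $s_j\le1$, this gives $s_j\le C_1s_j^\star$. By (a) the ratios $s_j/s_j^\star$ have product at least one, so each is at least $C_1^{1-d}$.

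(c) Scale so that $\lambda_1=1$. By (1), $(s_1,\dots,s_m)$ is a supergradient of the concave function $\lambda\mapsto e_K(\operatorname{diag}\lambda)$ on $(0,\infty)^m$. If finite concave functions on an open convex set converge pointwise to a differentiable function, their supergradients converge to its gradient, uniformly on compact sets (Rockafellar, 1970, Theorem 24.5). Apply this to Zador's limit $K^{2/m}e_K\to mZ_m(\lambda_1\cdots\lambda_m)^{1/m}$. ∎

### A.3 Proof of Theorem 1

**The gains are separated.** We claim that for each $\delta>0$ there is $\eta=\eta(d,K,\delta)>0$ such that $\lambda_1\ge(1+\delta)\lambda_2$ implies $c_1-c_2\ge\eta$.

Suppose instead that $c_1-c_2\to0$ along a sequence of such spectra, normalized by $\lambda_1=1$. By Lemma 2 we may discard all coordinates with $\lambda_j<K^{-2}/38$. Along a subsequence, a fixed number $m$ remain. If $m=1$, then $c_1-c_2=1-e_K(1)$ is a positive constant, a contradiction.

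Otherwise, fact 2 gives a limiting diagonal matrix $G\succ0$ with $\lambda_1>\lambda_2$, and an optimal partition $\pi$ whose $B_\pi$ is diagonal with $c_1=c_2$. This common value is the largest entry of $B_\pi\ne0$, so it is positive.

Every rotation $O$ of the first two coordinates commutes with $B_\pi$. By (1), $\pi$ is therefore optimal for $OGO^\top$. So it is the nearest-neighbor partition of the same centroids in each of these metrics.

The cells are connected through their facets, and $c_1>0$. Hence some facet separates two centroids whose difference $\Delta$ has $\Delta_1\ne0$. The vector $OGO^\top\Delta$ is normal to this facet for every $O$. But as $O$ varies, this vector traces a circle of radius

$$
\tfrac12(\lambda_1-\lambda_2)\sqrt{\Delta_1^2+\Delta_2^2}>0,
$$

which cannot lie on one line. This proves the claim.

**The second mode freezes.** While $y_1\le1$,

$$
\frac{\lambda_1}{\lambda_2}-1=(1-\lambda_1)\Big(\frac{y_1}{y_2}-1\Big)\ge\frac12\Big(\frac{y_1}{y_2}-1\Big).
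$$

Since $y_1/y_2\ge a_1/a_2$, the claim applies with $\delta=\frac12(a_1/a_2-1)$. It gives $y_1/y_2\ge e^{4\eta t}$.

Choose $\bar t$ with $e^{4\eta\bar t}=76K^2$. For large $T$ we have $y_1(\bar t)\le2a_1e^{4\bar t-4T}\le1$. At time $\bar t$, therefore, $\lambda_2<\lambda_1/(38K^2)\le D^\star/38$. So modes $2,\dots,d$ are frozen at size $O(e^{-4T})$. Afterwards $c_1=1-e_K(1)>0$, and $\lambda_1\to1$. ∎

### A.4 Proof of Theorem 2

Constants may depend on $d$, $A$ and $\gamma$. Let $t_m$ be the infimum of the times at which mode $m$ is frozen, and set $t_{d+1}=0$. Put $u_j=y_j/y_1$. By (3),

$$
\dot u_j=-4u_j(s_j-s_1),\qquad y_1(t)\le2a_1e^{4(t-T)}. \tag{6}
$$

We prove the following by downward induction for $m=d,\dots,k$:

$$
(H_m)\qquad t_{m+1}=(\tau_{m+1}+o(1))K^{2/(m+1)},\qquad u_j(t_{m+1})\to\frac{a_j-a_{m+1}}{a_1-a_{m+1}}\quad(j\le m).
$$

The statement $(H_d)$ follows from the initial condition.

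**The slow phase.** Assume $(H_m)$ with $m\ge2$, and use the time $\sigma=K^{-2/m}(t-t_{m+1})$. While $y_1=o(1)$ we have $\lambda_j/\lambda_1=(1+o(1))u_j$. If also $u_m$ is bounded below, Lemma 3(c) and (6) give

$$
\frac{du_j}{d\sigma}=-4Z_m(u_1\cdots u_m)^{1/m}(1-u_j)+o(1)\qquad(j\le m).
$$

Substitution shows that the limiting system is solved by

$$
u_j=\frac{a_j-\xi}{a_1-\xi},\qquad \frac{d\xi}{d\sigma}=4Z_m\prod_{i\le m}(a_i-\xi)^{1/m},\qquad \xi(0)=a_{m+1}. \tag{7}
$$

Here $\xi$ reaches $a_m$ at $\sigma=\tau_m$. The vector field is smooth for positive $u$. By Gronwall's inequality, the true solution converges to (7) uniformly on compact subintervals of $[0,\tau_m)$, as long as $y_1=o(1)$. On these intervals $s_m=o(1)$, so mode $m$ is in use.

**The exit of mode $m$.** Suppose $m>k$. By (4) and (6), $y_1=o(1)$ up to time $(1+\gamma/2)\tau_mK^{2/m}$. We work within this interval.

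Let $v=y_m/y_{m-1}$, which is nonincreasing, and fix a small $\delta>0$. Let $t'$ be the time at which (7) gives $u_m/u_{m-1}=\delta/2$. For large $K$ we have $v(t')\le\delta$.

Between $t'$ and $t_m$ we have $D^\star\le38\lambda_m$. Hence $s_m^\star\ge D^\star/(38\lambda_m)$, while $s_{m-1}^\star\le D^\star/\lambda_{m-1}$. Since $\lambda_m/\lambda_{m-1}\le2v$, Lemma 3(b) gives, for small $\delta$,

$$
s_{m-1}\le Cv\,s_m,\qquad \dot v=-4v(s_m-s_{m-1})\le-2v\,s_m. \tag{8}
$$

This has two consequences.

First, Lemma 3(a) gives $K^{-2}\le s_1\cdots s_m\le(Cv)^{m-1}s_m^m$. With (8), this yields

$$
\frac{d}{dt}\,v^{1-1/m}\le-K^{-2/m}/C .
$$

Since $v$ stays positive, $t_m-t'\le C\sqrt\delta\,K^{2/m}$. For small $\delta$ this places $t_m$ inside our interval. In particular, mode $m$ freezes at size $o(1)$.

Second, (8) gives

$$
\int_{t'}^{t_m}s_{m-1}\,dt\le C\int_{t'}^{t_m}(-\dot v)\,dt\le C\delta.
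$$

By (6), each $\log u_j$ with $j<m$ changes by $O(\delta)$ on $[t',t_m]$.

Now let $K\to\infty$ and then $\delta\to0$. Since $t_{m+1}=o(K^{2/m})$, we obtain $(H_{m-1})$ and the stated exit time.

**The first $k$ modes survive.** If $k=1$, then $c_1=1-e_K(1)$ after $t_2$, and we are done. Let $k\ge2$.

Up to time $T-\sqrt T$ we have $y_1=o(1)$. By $(H_k)$ and (4), this time exceeds $t_{k+1}$, and the elapsed slow time is at most $(1-\gamma)\tau_k$. So (7) gives $u_k(T-\sqrt T)\ge2\kappa$ for a constant $\kappa>0$.

Lemma 3(b) gives $s_1\le CK^{-2/d}$ at all times. Thus $y_1$ reaches one at a time $t_*=T+o(T)$. While $u_k\ge\kappa$ we have $\lambda_k/\lambda_1\ge\kappa$, so Lemma 3(c) and (4) give $s_k=O(K^{-2/k})=O(1/T)$. Hence $\log u_k$ changes by $o(1)$ on $[T-\sqrt T,t_*]$, and $\lambda_k(t_*)\ge\kappa/2$.

Eigenvalues are nondecreasing and below one, so $\lambda_k/\lambda_1\ge\kappa/2$ for all $t\ge t_*$. By Lemma 3(c), $c_k\ge1/2$ at all these times. Therefore $k(t)=k$ and $\lambda_1,\dots,\lambda_k\to1$. ∎

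### A.5 Proof of Proposition 1

**Real gains approach water-filling gains.** Put $D_j=\min\{\lambda_j,D^\star\}$. We show that, uniformly over spectra in $(0,1]^d$ and optimal codebooks,

$$
\sum_j|\lambda_js_j-D_j|=o(d). \tag{9}
$$

Shannon's theorem says that $\mathcal N(0,I_n)$ can be quantized with $\lfloor e^{nr}\rfloor$ points and error $n(e^{-2r}+o(1))$ (Polyanskiy and Wu, 2025). By monotonicity in $r$, this is uniform over $r\ge0$.

Round each $\lambda_j$ down to a multiple of $\eta$, and group the coordinates by rounded value $v$. Quantize each group at rate $\frac12\log_+(v/D^\star)$ per coordinate. The product partition has at most $K$ cells, and rounding costs at most $\eta d$. Letting $d\to\infty$ and then $\eta\to0$ gives

$$
\sum_j\lambda_js_j\le\sum_jD_j+o(d).
$$

Put $\zeta_j=\lambda_js_j/D_j=s_j/s_j^\star$. If $D_j<D^\star$, then $\zeta_j\le1$. So Lemma 3(a) gives $\sum_jD_j\log\zeta_j\ge D^\star\sum_j\log\zeta_j\ge0$, and therefore

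$$
\sum_jD_j(\zeta_j-1-\log\zeta_j)=o(d).
$$

For every $\eta>0$ there is $C_\eta$ with $|\zeta-1|\le\eta+C_\eta(\zeta-1-\log\zeta)$ for all $\zeta>0$. This proves (9).

**Convergence of the flow.** By (9), the profiles of (3) solve (5), with rate $(\log K)/d$, up to an error that is $o(1)$ in $L^1$. Their water levels have a positive lower bound, because the initial profiles have a nonzero limit and levels never decrease.

Consider two profiles $\lambda,\lambda'$ with values in $[0,1]$, rates $\rho,\rho'$ and levels $D\ge D'$. The set $\{\lambda>D\}$ has measure at least $2\rho/\log(1/D)$. Hence

$$
\frac{2\rho}{\log(1/D)}\log\frac D{D'}\le\int\log_+\frac{\lambda}{D'}-2\rho\le\frac{\|\lambda-\lambda'\|_1}{D'}+2|\rho-\rho'|.
$$

So, in the range considered, the level is Lipschitz in the profile and the rate. The same is then true of the vector field in (5). Picard iteration gives a unique solution, and Gronwall's inequality gives convergence. ∎

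### A.6 Proof of Theorem 3

Here $C$ and the constants in $\asymp$ are absolute, and $\varepsilon^2<1/2$.

**The initial profile.** The spectrum of $A^\top A$ is almost surely simple and positive. In probability, its empirical law converges to the Marchenko–Pastur density $\frac2\pi\sqrt{(1-a)/a}$ on $[0,1]$, and its maximum converges to one (Bai and Silverstein, 2010). So Proposition 1 applies with initial profile $\varepsilon^2a(\alpha)$, where $a$ is the decreasing quantile function. The density gives $-a'(\alpha)\asymp\alpha^{-1/3}(1-\alpha)$.

Put $y=\lambda/(1-\lambda)$ and $M(\alpha)=y(0,0)-y(\alpha,0)$. Then $M'(\alpha)\asymp\varepsilon^2\alpha^{-1/3}(1-\alpha)$. Integrating, for $X\in(0,1]$ and $\xi\in[0,1]$,

$$
M(X)\asymp\varepsilon^2X^{2/3},\qquad 1-\frac{M(\xi X)}{M(X)}\ge\frac{(1-\xi)^2}{C}. \tag{10}
$$

**The shape of the active spectrum.** In (5), every $\alpha$ follows the same scalar equation. So the profile stays continuous and strictly decreasing, with $\lambda(1,t)=0$. Define the active fraction $X(t)$ by $\lambda(X(t),t)=D(t)$. It is continuous. It is also nonincreasing, since $D$ is nondecreasing and inactive modes do not move.

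Put $\theta=D/(1-D)$ and $\sigma=\int_0^t4(1-D)\,dt$. Every $\alpha\le X(t)$ has obeyed $\partial_\sigma y=y-\theta$ up to time $t$. Differences between these modes have therefore been multiplied by $e^\sigma$:

$$
y(\alpha,t)-\theta=e^\sigma\big(M(X)-M(\alpha)\big)\qquad(\alpha\le X). \tag{11}
$$

Define

$$
Y=y(0,t),\qquad h=Y/\theta-1,\qquad \ell=2\rho/X .
$$

Since $\lambda/D-1=(1-\lambda)(y/\theta-1)$, the rate constraint reads

$$
\ell=\int_0^1\log\Big[1+\big(1-\lambda(\xi X,t)\big)\,h\,\Big(1-\frac{M(\xi X)}{M(X)}\Big)\Big]d\xi .
$$

While $Y\le1$ we have $1-\lambda\ge1/2$. Use (10) and Jensen's inequality for the convex function $r\mapsto\log(1+e^r)$ to obtain

$$
\log(1+h/C)\le\ell\le\log(1+h),\qquad\text{so}\qquad h\asymp e^\ell-1. \tag{12}
$$

**The growth of the scale.** Put $U=\sigma-\log Y$. We have $d\log Y/d\sigma=h/(1+h)$, so $U$ is increasing. Together with (11) at $\alpha=0$, this gives

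$$
d\log Y=h\,dU,\qquad e^U=\frac{h}{(1+h)M(X)}. \tag{13}
$$

Since $h\ge\ell\ge2\rho$, $Y$ reaches one at a finite time $t_*$. Let $L=-\log Y(0)=\log(\varepsilon^{-2}-1)$, and let $t_\circ$ be the time at which $\log Y=-L/2$. The subscripts $*$ and $\circ$ denote values at these times.

By (10), (12) and (13), $U$ increases by at most $C$ on any subinterval of $[0,t_*]$ where $\ell$ at most doubles. Splitting the range of $\ell$ dyadically gives

$$
\log\frac{Y(t)}{Y(0)}\le C\sum_{n\ge0}\big(e^{2^{-n}\ell(t)}-1\big)\le2C\big(e^{\ell(t)}-1\big).
$$

In particular,

$$
\ell_*\ge\ell_\circ\ge\log(1+L/C). \tag{14}
$$

For the reverse bound, note first that $\ell(0)\le C$. Indeed, if $X(0)\ge1/2$ then $\ell(0)\le4$, and otherwise $\ell(0)\le\log(1/a(1/2))$. So for large $L$, $\ell$ crosses the whole interval $[\ell_*-1,\ell_*]$.

During this crossing, $X$ is multiplied by $1-1/\ell_*$. By (10), $-\log M(X)$ increases by at least $1/(C\ell_*^2)$. Meanwhile $h\ge e^{\ell_*}/C$, so $\log\frac h{1+h}$ varies by at most $Ce^{-\ell_*}$. For large $L$, (13) now gives $L\ge e^{\ell_*}/(C\ell_*^2)$. With (14), as $\varepsilon\to0$ and uniformly in $\rho\le1$,

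$$
\ell_\circ\sim\ell_*\sim\log L\sim\log\log(1/\varepsilon). \tag{15}
$$

**Upper bound for the real codebook.** Modes with $\alpha\ge X_\circ$ never move after $t_\circ$, so their variances are at most $D_\circ\le e^{-L/2}$. By (12) and (15), $D_*=1/(2+h_*)\ge L^{-2}$ for large $L$. Hence these variances are below $D_*/40$ when $\varepsilon$ is small.

Apply Proposition 1 at time $t_*$. With probability tending to one, all modes beyond an index $n=(X_\circ+o(1))d$ are frozen. They remain frozen, so for all $t\ge t_*$,

$$
k(t)\le n=(1+o(1))\frac{2\log K}{\ell_\circ}.
$$

**Lower bound for the real codebook.** Fix $\delta\in(0,1)$. Since $Y_*=1$, (10) and (11) give $y(\alpha,t_*)\ge\delta^2/C$ for $\alpha\le(1-\delta)X_*$. By Proposition 1, at least $(1-\delta)X_*d-o(d)$ of the first $n$ modes have $\lambda_j\ge\delta^2/C$ at time $t_*$. This stays true at all later times.

At any such time the codebook is optimal for the first $n$ coordinates, whose variances are below one. Compare it with a product quantizer having $\lfloor K^{1/n}\rfloor$ levels per coordinate. By (14),

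$$
\sum_{j\le n}\lambda_js_j\le CnK^{-2/n}=Cn\,e^{-\ell_\circ+o(1)}\le C'n/L .
$$

A mode with $c_j=0$ contributes its whole variance to this sum. So at most $Cn/(\delta^2L)$ of the modes just counted are unused, and for all $t\ge t_*$,

$$
k(t)\ge\Big(\frac{1-\delta}{\ell_*}-\frac{C}{\delta^2L\,\ell_\circ}-o(1)\Big)\,2\log K .
$$

We may assume $\gamma<1$. Take $\delta=\gamma/2$, and then use (15) to choose $\varepsilon_0$ so that both bounds have the stated form. ∎
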